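# Learning $k$-Term $Z_N$-DNF Formulas with Queries in Time $k^{O(k)}\,\mathrm{poly}(n,\log N)$ for Every Modulus

Claude

*Autonomous unpublished manuscript*

## Abstract

A conjunction of $k$ disjunctions of counting functions, also called a $k$-term $Z_N$-DNF formula, vanishes on a union of $k$ cosets in $Z_N^n$. Bshouty, Chen, Decatur and Homer learned these formulas with membership and equivalence queries when $k$ is smaller than the least prime factor of $N$. For even $N$ this allows only one term.

We remove the restriction on the modulus. Given $k$, our randomized algorithm learns the class exactly from membership and equivalence queries in time $k^{O(k)}\mathrm{poly}(n,\log N)$, for every $N$ and without factoring $N$. In particular, DNF formulas of parities with $O(\log n/\log\log n)$ terms are learnable in polynomial time. The analysis rests on a deficiency inequality for irredundant covers of abelian groups.

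We then give three extensions: (1) disjunctions with $k$ negated counting functions and any modulus; (2) unions of $k$ cosets in $Z^n$, where the moduli are unknown and queries range over $Z^n$; and (3) pac-learning with membership queries, from polynomially many examples, with a hypothesis of $O(k\log(1/\epsilon))$ terms. In each case the running time is $k^{O(k)}$ times a polynomial.

## 1 Introduction

Blum and Rudich [5] showed that $k$-term DNF formulas are learnable with membership and equivalence queries in time $2^{O(k)}\mathrm{poly}(n)$. Kushilevitz [13] obtained the same bound through automata, and Alman, Nadimpalli, Patel and Servedio [2] recently reduced it to $2^{\tilde O(\sqrt k)}\mathrm{poly}(n)$. These algorithms rely on the fact that a term constrains each coordinate separately. They do not apply when a term is a system of linear congruences.

Formulas with such terms were studied by Bshouty, Chen, Decatur and Homer [6]. One term describes a coset in $Z_N^n$ and is learnable with equivalence queries alone [6, 10]. For $k$ terms, [6] gives an algorithm under the condition $k<\delta(N)$, where $\delta(N)$ is the least prime factor of $N$. The learnability of the general class is the sixth open problem of that paper.

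Other special cases are also known.

- For prime $N$, a union of $k$ cosets is the common zero set of polynomials of degree at most $k$. Linearization therefore gives an algorithm with time $n^{O(k)}\mathrm{poly}(\log N)$.
- Under the uniform distribution, Fourier methods such as Jackson's [11] are available.
- Over the integers, González, Hermo and Lin [9] learn any finite union of *intersecting* cosets in *one* dimension in polynomial time, with equivalence and subset queries.

We know of no published exact or distribution-free algorithm with running time of the form $g(k)\,\mathrm{poly}(n)$, even for $N=2$.

In this paper we give such an algorithm for every modulus, with $g(k)=k^{O(k)}$. The exponent is within a factor $O(\log k)$ of the one Blum and Rudich obtained for boolean terms. We do not know how to remove this factor. A polynomial dependence on $k$ is not expected, since the case $N=2$ contains DNF, which is hard to learn even with membership queries under the assumptions of [4] and [7].

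The condition $k<\delta(N)$ guarantees that a coset contained in the union lies inside one term. A learner can then enlarge cosets greedily. Without the condition, a coset may be covered by several terms together, and greedy enlargement can end in a small coset that cannot be enlarged further. We show that each such dead end lowers a potential whose value is at most $k$. Consequently it suffices to restart the greedy process from all small subsets of at most $k^2$ selected counterexamples.

The potential is an analogue of the maximal deficiency of a CNF formula [14]. The inequality behind it is a version for abelian groups of Tarsi's lemma on minimally unsatisfiable formulas [1], and its proof follows the pattern of Rado's transversal theorem [18]. Irredundant coset covers have been studied extensively [15, 16, 17, 19], and we do not claim that the inequality itself is new. Our contribution is its use to bound the number of dead ends (Theorem 4.2.2) and the resulting algorithms.

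Sections 2 and 3 fix the notation and the learning models. Section 4 proves the facts about covers. Section 5 contains the main algorithm, its application to negated counting functions, and a lower bound for learners whose hypotheses always lie inside the target. Section 6 treats unknown moduli, and Section 7 treats pac-learning with short hypotheses. Section 8 lists open problems.

## 2 Preliminaries

### 2.1 Counting Functions

For $\vec a\in Z_N^n$ and $b\in Z_N$, the *counting function* $C^N_{\vec a,b}(\vec x)$ is $0$ if $\vec a\cdot\vec x\equiv b\pmod N$ and is $1$ otherwise. A disjunction of any number of counting functions is called a *DOCF*. Its zeros are the solutions of a linear system, so they form a coset of a subgroup of $Z_N^n$, or the empty set.

Conversely, every coset is the zero set of a DOCF. One can pass between generators and equations, and test membership in a coset, in polynomial time by means of the Hermite and Smith normal forms [12].

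### 2.2 Conjunctions of DOCFs via Cosets

Learning a conjunction of at most $k$ DOCFs is the same as learning its zero set
$$T=V_1\cup\cdots\cup V_k,$$
where $V_j$ is a coset of a subgroup $D_j$ of $G=Z_N^n$. In Section 6 we take $G=Z^n$.

We assume $k\ge2$. The empty target is recognized by the first equivalence query. Otherwise we may repeat terms, and so assume that there are exactly $k$ nonempty cosets.

The subgroup of which $C$ is a coset is the *direction* of $C$. For a nonempty set $S\subseteq G$, let $\langle S\rangle$ be the smallest coset containing $S$. Thus
$$\langle s_0,\ldots,s_m\rangle=\Big\{s_0+\sum_{t=1}^m\lambda_t(s_t-s_0)\ \Big|\ \lambda_1,\ldots,\lambda_m\in Z\Big\}.$$
We write $\langle C,x\rangle$ for $\langle C\cup\{x\}\rangle$. A coset is *safe* if it is contained in $T$.

### 2.3 The Parameter $\alpha$ and Ranks

Let $\alpha(m)$ be the number of prime factors of $m$, counted with multiplicity, with $\alpha(1)=0$ and $\alpha(\infty)=\infty$. A coset in $Z_N^n$ can be properly enlarged at most $\alpha(N^n)=n\alpha(N)\le n\log_2N$ times.

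For $J\subseteq[k]=\{1,\ldots,k\}$, let $D_J=\bigcap_{j\in J}D_j$, with $D_\emptyset=G$. The *rank of $J$ on a subgroup $H$* is
$$r_H(J)=\alpha\big([H:H\cap D_J]\big).$$
Indices multiply along a chain of subgroups, and $H/(H\cap D_J)\cong(H+D_J)/D_J$. This gives the first two properties below. The third is immediate.

**Property 2.3.1.** $r_H(J\cup J')=r_H(J)+r_{H\cap D_J}(J')$.

**Property 2.3.2.** *If $P\subseteq H$ are subgroups, then $r_P(J)\le r_H(J)$. The inequality is strict if $r_P(J)$ is finite and $H\not\subseteq P+D_J$.*

**Property 2.3.3.** *The set $\bigcup_{j\in J}V_j$ and its complement are invariant under translation by $D_J$.*

## 3 Learning Models

Our main model is Angluin's exact learning model [3]. A *membership query* on $x\in G$ tells the learner whether $x\in T$. An *equivalence query* on a hypothesis $h\subseteq G$ returns "yes" if $h=T$. Otherwise it returns a counterexample, which is an arbitrary point of the symmetric difference.

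Membership queries may be asked anywhere in $G$. The learner knows $G$, the bound $k$ and a confidence parameter $0<\eta\le 1/2$. It may draw uniformly random integers from a given range. With probability at least $1-\eta$, it must identify $T$ within the stated bounds.

In Section 7 we use Valiant's pac model [20] with membership queries. The learner receives labeled examples from an arbitrary unknown distribution. With probability at least $1-\eta$, it must output a hypothesis of error at most $\epsilon$.

## 4 Covers of Cosets

### 4.1 A Deficiency Inequality

In this subsection $V_1,\ldots,V_k$ are arbitrary cosets in an arbitrary abelian group. A set $I\subseteq[k]$ *covers* a coset $C$ if $C\subseteq\bigcup_{j\in I}V_j$. The cover is *irredundant* if no proper subset of $I$ covers $C$.

**Lemma 4.1.1.** *Let $C$ be a coset with direction $H$. Suppose that $r_H(I)$ is finite and that*
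$$r_H(J)\ge|J|\quad\text{for all }J\subseteq I.\tag{4.1}$$
*Then $I$ does not cover $C$.*

**Proof.** We use induction on $|I|$, over all groups and families of cosets. The case $I=\emptyset$ is clear.

Suppose that a nonempty $I$ satisfies (4.1) and covers $C$. By the induction hypothesis, every $V_j$ with $j\in I$ meets $C$. Translate $C$ to $H$, intersect every coset with $H$, and factor out $H\cap D_I$. None of this changes the ranks. We may therefore assume that $C=H$ is a finite group containing all the $V_j$. Among all counterexamples on this group with this index set, choose one for which $\sum_{j\in I}|D_j|$ is largest. Write $r$ for $r_H$.

Fix $j\in I$. By (4.1) we have $D_j\ne H$, so there is a subgroup $D'_j\supset D_j$ with $[D'_j:D_j]$ prime. Replace $V_j$ by $V_j+D'_j$, and use primes to denote the new intersections and ranks. The new family still covers $H$. By our choice of the counterexample it violates (4.1), so there is a set $J\subseteq I$ containing $j$ with
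$$r'(J)<|J|\le r(J).$$
The group $D'_J/D_J$ embeds in $D'_j/D_j$, so $r'(J)\ge r(J)-1$. Hence $r(J)=|J|$ and $D'_J\ne D_J$. Since $D'_J\subseteq D_{J\setminus\{j\}}$ and $D_J=D'_J\cap D_j$, it follows that
$$D_{J\setminus\{j\}}\not\subseteq D_j.\tag{4.2}$$

We now return to the original family. By the induction hypothesis, some point $a$ lies in no $V_l$ with $l\in J\setminus\{j\}$. By Property 2.3.3, the whole coset $a+D_{J\setminus\{j\}}$ avoids these $V_l$. By (4.2) this coset contains a point $b\notin V_j$. Then $b+D_J$ avoids every $V_l$ with $l\in J$, so it must be covered by $I\setminus J$.

However, for every $J'\subseteq I\setminus J$,
$$r_{D_J}(J')=r(J\cup J')-r(J)\ge|J\cup J'|-|J|=|J'|.$$
Since $|I\setminus J|<|I|$, the induction hypothesis says that $I\setminus J$ does not cover $b+D_J$. This is a contradiction. □

For infinite groups we use a theorem of B. H. Neumann [17]: in an irredundant cover of a group by finitely many cosets, every coset belongs to a subgroup of finite index. Thus $r_H(I)$ is finite whenever $I$ is an irredundant cover of a coset with direction $H$.

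**Lemma 4.1.2.** *Let $I$ be an irredundant cover of a coset $C$ with direction $H$. Then for every proper subset $J\subset I$,*
$$r_H(I)-r_H(J)<|I\setminus J|.$$
*In particular, $r_H(I)\le|I|-1$.*

**Proof.** The claim is that $I$ is the only subset of $I$ at which $|J|-r_H(J)$ is largest. Suppose that a proper subset $J$ attains the maximum.

By irredundancy, some $b\in C$ lies in no $V_j$ with $j\in J$. The coset $b+(H\cap D_J)\subseteq C$ avoids all these $V_j$, so it is covered by $I\setminus J$. On the other hand, for every $J'\subseteq I\setminus J$, the choice of $J$ gives
$$r_{H\cap D_J}(J')=r_H(J\cup J')-r_H(J)\ge|J'|.$$
This contradicts Lemma 4.1.1. □

### 4.2 Obstructed Sequences

We return to the target $T=V_1\cup\cdots\cup V_k$. The *deficiency* of a coset $C$ with direction $P$ is
$$\Delta(C)=\max_{J\subseteq[k]}\big(|J|-r_P(J)\big).$$
It is an integer between $0$ and $k$. If $C$ is safe, then it has an irredundant cover, and Lemma 4.1.2 gives $\Delta(C)\ge1$. The learner never computes $\Delta$.

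The next lemma is the key step. If a point cannot be added to a safe coset $W$, then adding it to *any* subcoset of $W$ lowers the deficiency of that subcoset.

**Lemma 4.2.1.** *Let $C\subseteq W$ be cosets and let $x\in G$. If $W$ is safe and $\langle W,x\rangle$ is not safe, then*
$$\Delta(\langle C,x\rangle)\le\Delta(C)-1.$$

**Proof.** Let $P$, $H$ and $P'$ be the directions of $C$, $W$ and $\langle C,x\rangle$. Let $I$ be an irredundant cover of $W$. We must show that $|J|-r_{P'}(J)\le\Delta(C)-1$ for every $J\subseteq[k]$.

If $|J|-r_P(J)<\Delta(C)$, this follows from Property 2.3.2. So assume $|J|-r_P(J)=\Delta(C)$. In particular, $r_P(J)$ is finite.

We first show that $I\subseteq J$. Otherwise $I\cap J$ is a proper subset of $I$. Since $P\cap D_J\subseteq H\cap D_{I\cap J}$, Properties 2.3.1 and 2.3.2 and Lemma 4.1.2 give
$$
\begin{aligned}
r_P(I\cup J)-r_P(J)&=r_{P\cap D_J}(I)\\
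&\le r_{H\cap D_{I\cap J}}(I)\\
&=r_H(I)-r_H(I\cap J)\\
&<|I\setminus J|.
\end{aligned}
$$
Then $|I\cup J|-r_P(I\cup J)>\Delta(C)$, which is impossible.

By Property 2.3.3, the coset $W+D_I$ is safe. It contains $W$, so it cannot contain $x$. Since $I\subseteq J$, we have $C+D_J\subseteq W+D_I$. Hence $x\notin C+D_J$, which means that $P'\not\subseteq P+D_J$. Property 2.3.2 now gives $r_{P'}(J)\ge r_P(J)+1$, as required. □

A sequence $(y_1,\ldots,y_m)$ of points is called *obstructed* if, for every $1\le t<m$, there is a safe coset $W_t$ such that
$$y_1,\ldots,y_t\in W_t\qquad\text{and}\qquad\langle W_t,y_{t+1}\rangle\text{ is not safe}.$$
The cosets $W_t$ need not be related to one another.

**Theorem 4.2.2.** *If $(y_1,\ldots,y_m)$ is obstructed and $\langle y_1,\ldots,y_m\rangle$ is safe, then $m\le k$. In particular, an obstructed sequence inside one term $V_i$ has length at most $k$.*

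**Proof.** Let $C_t=\langle y_1,\ldots,y_t\rangle$. For $t<m$ we have $C_t\subseteq W_t$, so Lemma 4.2.1 gives $\Delta(C_{t+1})\le\Delta(C_t)-1$. Therefore
$$1\le\Delta(C_m)\le\Delta(C_1)-(m-1)\le k-m+1.\qquad\square$$

**Remark 4.2.3.** The bound is attained. In $Z_2^k$, take $V_j=\{x\mid x_j=0\}$ and the sequence $(0,e_1,\ldots,e_{k-1})$, where $e_t$ is the $t$-th unit vector. The sequence lies in $V_k$, and it is obstructed by the cosets $W_t=V_t$.

## 5 Learning Conjunctions of DOCFs with Modulus $N$

### 5.1 Testing Whether a Coset Is Safe

As in [6], we test a coset by querying random points in it. The following lemma shows that the test works for every modulus. Its proof combines the products of characters used in [15, 19] with the uncertainty principle [8].

**Lemma 5.1.1.** *Let $T$ be a union of at most $k$ cosets in a finite abelian group. If a coset $C$ is not contained in $T$, then $|C\setminus T|\ge2^{-k}|C|$.*

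**Proof.** After a translation, $C$ is a subgroup and $0\in C\setminus T$. If $V_j$ meets $C$, then $V_j\cap C$ is a nonzero element of $C/(C\cap D_j)$. So some character $\chi_j$ of $C$ takes a constant value $\zeta_j\ne1$ on $V_j\cap C$. Let
$$\phi=\prod_{j:\,V_j\cap C\neq\emptyset}(\chi_j-\zeta_j).$$
This function vanishes on $C\cap T$, is nonzero at $0$, and has at most $2^k$ nonzero Fourier coefficients. By the Cauchy–Schwarz inequality and Parseval's identity,
$$\|\phi\|_\infty^2\le\Big(\sum_\chi|\hat\phi(\chi)|\Big)^2\le2^k\,\mathbf E_{x\in C}|\phi(x)|^2\le2^k\,\frac{|C\setminus T|}{|C|}\,\|\phi\|_\infty^2.\qquad\square$$

For $s_0,\ldots,s_m\in Z_N^n$ and independent uniform $\lambda_1,\ldots,\lambda_m\in Z_N$, the point $s_0+\sum_t\lambda_t(s_t-s_0)$ is uniform in $\langle s_0,\ldots,s_m\rangle$.

The $u$-th *safety test* made by an algorithm queries $\lceil2^k\ln(2u^2/\eta)\rceil$ such points, and accepts if all of them lie in $T$. A safe coset is always accepted. An unsafe coset is accepted with probability at most $\eta/(2u^2)$. Since $\sum_u1/(2u^2)<1$, all tests are correct with probability at least $1-\eta$.

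### 5.2 The Main Algorithm

The algorithm keeps a set $Y$ of selected counterexamples. For each nonempty $S\subseteq Y$ such that $|S|\le k$ and $\langle S\rangle$ is safe, it stores a safe coset $W_S\supseteq S$. Each $W_S$ is represented by a list of counterexamples that span it.

**The Learning Algorithm**

Step 1. Set $Y\leftarrow\emptyset$. No cosets are stored.

Step 2. Ask an equivalence query with the union of the stored cosets. If the answer is "yes", stop. Otherwise let $x$ be the counterexample.

Step 3. If $\langle W_S,x\rangle$ is safe for some stored $W_S$, choose one such $S$, set $W_S\leftarrow\langle W_S,x\rangle$, and go to Step 2.

Step 4. Add $x$ to $Y$. For every $S\subseteq Y$ such that $x\in S$, $|S|\le k$ and $\langle S\rangle$ is safe, store $W_S=\langle S\rangle$. Go to Step 2.

Step 3 is the greedy rule of [6]. That algorithm starts only the coset $\{x\}$ when the rule fails, whereas Step 4 also starts cosets from small subsets of the earlier failures together with $x$.

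**Theorem 5.2.1.** *For every $N\ge2$, with probability at least $1-\eta$, the above algorithm exactly learns a conjunction of at most $k$ DOCFs over $Z_N^n$ using at most*
$$(ek)^k\,n\,\alpha(N)+k^2+1$$
*equivalence queries and*
$$k^{O(k)}\,n\,\alpha(N)\log\frac{n\alpha(N)}{\eta}$$
*membership queries. Its running time is $k^{O(k)}\mathrm{poly}(n,\log N,\log(1/\eta))$, and it does not need the factorization of $N$.*

**Proof.** Assume that all safety tests are correct. Then every stored coset is safe. So every counterexample lies in $T$ and outside all stored cosets.

We claim that $|Y\cap V_i|\le k$ for every $i$, at all times. Otherwise let $y_1,\ldots,y_{k+1}$ be the first $k+1$ points of $V_i$ added to $Y$, in order. For $t\le k$, put $S_t=\{y_1,\ldots,y_t\}$. The coset $\langle S_t\rangle$ lies in $V_i$ and is therefore safe. Hence $W_{S_t}$ was stored when $y_t$ was added.

Let $W_t$ be the value of $W_{S_t}$ at the moment when $y_{t+1}$ arrived. This coset is safe and contains $y_1,\ldots,y_t$. Since $y_{t+1}$ reached Step 4, the coset $\langle W_t,y_{t+1}\rangle$ is not safe. So $(y_1,\ldots,y_{k+1})$ is an obstructed sequence inside $V_i$, contrary to Theorem 4.2.2. This proves the claim.

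It follows that $|Y|\le k^2$. The number of stored cosets is therefore at most
$$B=\sum_{t=1}^k\binom{k^2}{t}\le(ek)^k.$$
Each update in Step 3 properly enlarges a stored coset, and this can happen at most $n\alpha(N)$ times for each coset. So there are at most $Bn\alpha(N)+k^2$ counterexamples.

Each counterexample causes at most $2B$ safety tests. The bound on membership queries now follows from Section 5.1. Each stored coset has at most $k+n\alpha(N)$ spanning points, so sampling from it and deciding membership in it take polynomial time. □

**Corollary 5.2.2.** *Conjunctions of $O(\log n/\log\log n)$ DOCFs over $Z_N^n$ are exactly learnable with membership and equivalence queries in randomized time $\mathrm{poly}(n,\log N,\log(1/\eta))$, for every $N$. For $N=2$, after exchanging the two output values, these are the DNF formulas with $O(\log n/\log\log n)$ terms in which each term is a conjunction of any number of parities and negated parities.*

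### 5.3 DOCFs with Negated Counting Functions

For a prime modulus $P>2$, a disjunction of $k$ negated counting functions was learned in [6] with a number of queries polynomial in $n$ and $(P-1)^k$. The next result allows any modulus, has only logarithmic dependence on it, and allows additional counting functions that are not negated.

**Corollary 5.3.1.** *For every $N$, a disjunction of any number of counting functions and at most $k$ negated counting functions over $Z_N^n$ is exactly learnable with membership and equivalence queries in randomized time $k^{O(k)}\mathrm{poly}(n,\log N,\log(1/\eta))$.*

**Proof.** The zero set of the target is $U\setminus T$. Here $U$ is the common zero set of the functions that are not negated, and $T$ is a union of at most $k$ cosets.

The first equivalence query proposes the empty zero set. After that, we keep the coset $C\subseteq U$ spanned by the zeros received so far, and run the main algorithm inside $C$. If it proposes $h\subseteq T$, we propose the zero set $C\setminus h$.

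A counterexample in $C$ lies in $T\setminus h$, and we pass it to the main algorithm. All membership queries of that algorithm lie in $C$, where the target has value $1$ exactly on $T$. A counterexample outside $C$ is a zero of the target. In that case we enlarge $C$ and restart, continuing the numbering of the safety tests. There are at most $n\alpha(N)$ restarts. □

### 5.4 A Lower Bound for One-Sided Learners

With high probability, every hypothesis of the main algorithm is contained in $T$. For learners with this property, the exponent in Theorem 5.2.1 is optimal up to a factor $O(\log k)$. The argument says nothing about unrestricted learners.

**Proposition 5.4.1.** *Suppose that for every union $T$ of $k$ cosets in $Z_2^k$, a learner has probability at least $3/4$ of identifying $T$ with at most $q$ queries while proposing only subsets of $T$. Then $q\ge2^{k-2}$.*

**Proof.** Let $T=Z_2^k\setminus\{a\}$ for a uniformly random $a$. This is a union of $k$ hyperplanes.

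Fix the learner's coins. Simulate it with a teacher that declares every queried point to be in $T$, and answers each equivalence query with the first point outside the hypothesis. Stop at the first hypothesis or output $h$ with $|h|>2^{k-1}$, or when the learner halts or exceeds $q$ queries. Let $A$ be the set of points queried or returned, so that $|A|\le q$.

If $a\notin A$, then all the answers were legal for $T$. Since $|T|>2^{k-1}$, the learner can then succeed only if $h$ exists and $a\notin h$. Its success probability is thus at most $q/2^k+1/2$. □

## 6 Learning with Unknown Moduli

We now take $G=Z^n$. A coset is the solution set of a system of congruences with arbitrary moduli, possibly together with equations over $Z$. The learner is told nothing about the moduli. Section 4 applies without change, so we need only a new safety test and a bound on chains of cosets.

**Lemma 6.1.** *Let $E=k2^{k+1}$ and $\Lambda=E!$. Suppose that $\langle s_0,\ldots,s_m\rangle\subseteq Z^n$ is not safe. For $\lambda$ uniform in $\{0,\ldots,\Lambda-1\}^m$,*
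$$\Pr\Big[s_0+\sum_{t=1}^m\lambda_t(s_t-s_0)\notin T\Big]\ge2^{-k-1}.$$

**Proof.** The vectors $\lambda\in Z^m$ that give a point of $T$ form a union of at most $k$ cosets, and this union is not all of $Z^m$.

The cosets of index at most $E$ are invariant under $\Lambda Z^m$. By Lemma 5.1.1, applied in $Z_\Lambda^m$, our random $\lambda$ avoids all of them with probability at least $2^{-k}$.

Now consider a coset of a subgroup $A$ whose index exceeds $E$ and may be infinite. Let $A_t$ be generated by $A$ and the first $t$ unit vectors, and put $o_t=[A_t:A_{t-1}]$. The product of the $o_t$ is the index of $A$.

For $\lambda$ in the coset, the coordinates $\lambda_{t+1},\ldots,\lambda_m$ determine $\lambda_t$ modulo $o_t$. If $o_t=\infty$, they determine it exactly. Reveal the coordinates from last to first. The required condition on $\lambda_t$ has probability at most $1/o_t$ if $o_t\le E$, because then $o_t$ divides $\Lambda$. It has probability at most $1/E$ otherwise. So the coset has probability at most $1/E$, whether or not some $o_t$ exceeds $E$.

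Altogether, $\lambda$ avoids the union with probability at least $2^{-k}-k/E=2^{-k-1}$. □

**Theorem 6.2.** *A union of at most $k$ cosets in $Z^n$ is exactly learnable with membership and equivalence queries over $Z^n$ in randomized time*
$$k^{O(k)}\,\mathrm{poly}(n,\log M,\log(1/\eta)),$$
*where $M\ge2$ bounds the absolute values of the entries of the counterexamples. The learner need not know $M$ or the moduli.*

**Proof.** Run the main algorithm, drawing the test points as in Lemma 6.1 and doubling their number. The coefficients $\lambda_t$ have $2^{O(k)}$ bits. As in Theorem 5.2.1, we have $|Y|\le k^2$, and at most $(ek)^k$ cosets are stored.

We bound the number of enlargements by the determinant argument of [10]. The direction of a stored coset is a lattice generated by integer vectors of length at most $L=2M\sqrt n$. When this lattice is nonzero, its covolume in its real span lies between $1$ and $L^n$. An enlargement either raises the dimension or divides the covolume by at least $2$. Hence each stored coset is enlarged at most $n+n^2\log_2L$ times. The time bound follows as before. □

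## 7 Pac-Learning with Short Hypotheses

The main algorithm may use $k^{O(k)}$ cosets. In the pac model, nearly $k$ cosets and polynomially many examples suffice.

**Lemma 7.1.** *Let $X$ be a nonempty list of points of $T$. If the safety tests are correct, a randomized procedure with at most $k(|X|+1)$ tests finds, with probability at least $(2k)^{-k}$, a safe coset containing at least $|X|/(2k)$ entries of $X$.*

**Proof.** Draw $y_1,\ldots,y_k$ independently and uniformly from $X$. For each $t$ such that $\langle y_1,\ldots,y_t\rangle$ is safe, start with this coset and scan $X$ in a fixed order. Add each point for which the enlarged coset is safe, and call the result $W_t$. Output a $W_t$ that contains the most entries.

A point rejected during the scan cannot be added later, since the coset only grows. So $\langle W_t,x\rangle$ is unsafe for every entry $x\notin W_t$.

Fix a term $V_i$ that contains at least $|X|/k$ entries, and let $X_i$ be the list of these entries. Put $W_0=\emptyset$. Call draw $t$ *good* if $y_t\in V_i\setminus W_{t-1}$. Suppose that the first $t-1$ draws were good and that $W_{t-1}$ contains less than half of $X_i$. Then draw $t$ is good with conditional probability at least $1/(2k)$.

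Thus, with probability at least $(2k)^{-k}$, either some $W_t$ contains half of $X_i$ or all $k$ draws are good. In the second case $W_k$ contains all of $X_i$. Indeed, an entry of $X_i$ outside $W_k$ would extend $(y_1,\ldots,y_k)$ to an obstructed sequence of length $k+1$ inside $V_i$, contrary to Theorem 4.2.2. □

**Theorem 7.2.** *For every $N$ and $0<\epsilon\le1/2$, conjunctions of at most $k$ DOCFs over $Z_N^n$ are pac-learnable with membership queries, under every distribution, in time*
$$k^{O(k)}\mathrm{poly}(n,\log N,1/\epsilon,\log(1/\eta)).$$
*The hypothesis is a conjunction of at most $R=\lceil2k\ln(2/\epsilon)\rceil$ DOCFs. The number of random examples is*
$$m=O\Big(\frac{Rn^2\log N+\log(1/\eta)}{\epsilon}\Big).$$

**Proof.** Draw $m$ examples, and let $X$ list those that lie in $T$. Perform $R$ rounds, stopping early if $X$ becomes empty. In each round, repeat the procedure of Lemma 7.1 exactly $\lceil(2k)^k\ln(3R/\eta)\rceil$ times. Keep the best coset found and delete its points from $X$. Use confidence parameter $\eta/3$ in the safety tests.

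With probability at least $1-2\eta/3$, all the cosets kept are safe and each round removes at least a $1/(2k)$ fraction of $X$. Their union then errs on at most $(1-\frac1{2k})^Rm\le\epsilon m/2$ examples.

Every subgroup of $Z_N^n$ is generated by $n$ elements. So there are at most $(N^{n(n+1)}+1)^R$ possible hypotheses. By the Chernoff bound, a fixed hypothesis of error greater than $\epsilon$ errs on at most $\epsilon m/2$ examples with probability at most $e^{-\epsilon m/8}$. For the stated $m$, the union bound over all hypotheses is at most $\eta/3$. □

## 8 Open Problems

1. Can the factor $k^{O(k)}$ be reduced to $2^{O(k)}$? This would give polynomial time for $O(\log n)$ terms, and it is open even for $N=2$. By Remark 4.2.3, the bound on obstructed sequences cannot be improved.

2. Does the bound $2^{\tilde O(\sqrt k)}\mathrm{poly}(n)$ of [2] extend to terms made of parities? By Proposition 5.4.1, such an algorithm would have to propose hypotheses that are not contained in the target.

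3. Can the number of equivalence queries in Theorem 5.2.1 be made polynomial in $k$, $n$ and $\log N$ without increasing the running time?

4. Does a similar result hold for cosets in permutation groups? Lemma 4.2.1 uses the fact that $W+D_I$ is a coset, and the corresponding product need not be a coset in a nonabelian group.
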